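\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\V}{\mathsf V}
\newcommand{\sN}{\mathsf N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ntr}{N_{\mathrm{tr}}}
\newcommand{\Nho}{N_{\mathrm{ho}}}
\newcommand{\tO}{\widetilde O}
\newcommand{\diag}{\operatorname{diag}}

\title{Learning Shortest Paths When the Simulator Cannot Be Trusted}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian calibration lets a planner find a good route from a biased simulator and few real measurements. Its guarantees require a bound on the roughness of the bias, which the planner rarely has. We determine the cost of doing without this bound. For every network and every similarity graph, we convert procedures that rely on smoothness into one that is correct for every bias and is told nothing about it. Its minimax sample complexity is that of a planner who knows the true roughness, at a slightly tighter accuracy, plus a verification cost that depends on neither the bias nor the similarity graph. Both terms are necessary, the second up to logarithmic factors. The conversion uses a random walk that both tests and enforces smoothness. It also gives an assumption-free algorithm that attains the instance-wise lower bound, up to logarithms, whenever the bias happens to be smooth enough. With bounded costs, certification can take far fewer measurements than there are edges. For general quadratic notions of smoothness, the additive law fails by a polynomial factor.
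\end{abstract}

\section{Introduction}

A simulator of a transportation network gives cheap estimates of all edge costs, with errors of unknown size. \citet{mpw} propose to correct it with real measurements, assuming that its bias $b^\star$ varies slowly over a similarity graph on the edges. Their assumption is $\|b^\star\|_L\le B$, where $L$ is the Laplacian of that graph. The number $B$ enters their confidence radii and their stopping rule. It describes the very error that the planner is trying to learn. If $B$ is set too low, or the similarity graph is poorly chosen, the certificate carries no guarantee.

This paper asks how much of the value of smoothness survives when it cannot be assumed. We call a procedure \emph{honest} if its error guarantee holds for every bias, and \emph{trusting} if the guarantee needs $\|b^\star\|_L\le B$. Earlier results suggest that little survives: an honest procedure obeys the same change-of-measure lower bound as one with no side information \citep{reda}.

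Our main result is that this lower bound is essentially the whole price, and that it is paid additively. On every network and every similarity graph,
\[
\text{honest sample complexity}\;\approx\;\text{trusting sample complexity}\;+\;\text{verification cost}.
\]
The verification cost is the classical lower bound just mentioned, plus a visit to each edge. One procedure attains the right-hand side for all $B$ at once, with coefficient one on the trusting term (Theorem~\ref{thm:main} and Corollary~\ref{cor:law}). The comparison is with all adaptive, randomized trusting procedures. Any future improvement under the smoothness assumption therefore transfers to the setting without it.

We do not test whether the bias is smooth. We replace it by a nearby vector that can be certified to be smooth, and run the trusting procedure on that vector. Both steps use the fact that the Laplacian smoother is the transition matrix of a reversible Markov chain. One real measurement, at a randomly redirected edge, is then an unbiased measurement of the smoothed bias. Moreover, the optimal value of the smoothing problem is an average of squared differences over random pairs of edges, and can be estimated at a cost that does not depend on the similarity graph.

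We then apply the construction in phases to obtain instance-dependent guarantees. The resulting honest algorithm matches the Gaussian-width bound of \citet{katz} on every instance, up to logarithms, and improves to the instance-wise lower bound as the bias becomes smoother. The improvement can be as large as the path length. Finally, we show that the additive law is not a general principle about side information. It is false when $L$ is replaced by an arbitrary positive semidefinite matrix.

Section~\ref{sec:review} covers earlier work and Section~\ref{sec:setup} gives the model. Section~\ref{sec:audit} constructs the certified smoother, and Section~\ref{sec:law} derives the additive law. Section~\ref{sec:active} treats individual instances. Section~\ref{sec:examples} contains a solved example and the counterexample. Proofs appear in Appendix~\ref{app}.

\section{Related Work}\label{sec:review}

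\subsection{Graph-Based Learning}
Besides \citet{mpw}, best-arm identification under Laplacian smoothness is studied by \citet{kocak} and \citet{thaker}. All three take a valid smoothness bound as input. \citet{green} use Laplacian smoothing for estimation and goodness-of-fit testing with passively collected data. The random-walk interpretation of the smoother is well known \citep{zhu,pilavci}, and the identity in Lemma~\ref{lem:walk} is the finite case of the resolvent approximation of a Dirichlet form \citep{fot}. Our contribution is to use these facts to remove the smoothness assumption from an arbitrary learning procedure.

\subsection{Pure Exploration and Biased Side Information}
For choosing the best member of a set family $\cP$ from noisy measurements, \citet{chen} prove an instance-wise lower bound. They match it up to a factor $\log|\cP|$ and other logarithms, and show that this factor is unavoidable in general. \citet{katz} replace it by a Gaussian width. Our phases follow their scheme of gap-normalized estimation. \citet{maiti} show that norm estimation can give adaptive sampling a polynomial advantage in linear bandits.

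\citet{reda} show that, without a bound on misspecification, linear structure does not reduce the change-of-measure lower bound. \citet{yang} prove an impossibility result for biased offline data, and \citet{low} proves one for adaptive confidence intervals. Our results are consistent with these. At a fixed confidence level, learning without side information can cost much more than the change-of-measure bound. We show that untrusted smoothness removes as much of this excess as trusted smoothness does.

\subsection{Property Testing and Reconstruction}
Passing queries through a filter that enforces a property is due to \citet{ailon}; \citet{jha} do so for Lipschitz functions. Surface-area testers also use a smoothed function as a witness \citep{kothari,neeman}. Testable learning \citep{rubinfeld} has a similar aim of making an assumption checkable. Our estimator divides its budget among dyadic scales, following Levin's work-investment strategy \citep[see][]{berman}. The closest precedent is the test of $\theta=0$ against $\|\theta\|_2\ge1$ in \citet{chen}, which they use to verify one instance specified in advance. Here the hypothesis is an entire ellipsoid, and we verify it without learning which point of the ellipsoid is true.

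\section{Problem Setup}\label{sec:setup}

Consider a network with edge set $E$, where $m=|E|$. Let $\cP$ be its set of simple source--sink paths, with $|\cP|\ge2$, and let $\ell=\max_{P\in\cP}|P|$. Our general results use only that $\cP$ is a family of subsets of $E$. For $\theta\in\R^E$ write $\theta(P)=\sum_{e\in P}\theta_e$. The mean costs $\mu\in\R^E$ are unknown. A path $P$ is \emph{$\eps$-optimal} if its gap $\Delta_P=\mu(P)-\min_Q\mu(Q)$ is at most $\eps$.

\subsection{Real and Synthetic Data}
Synthetic data are abundant, so the simulator means $\mu'\in\R^E$ are known. The bias $b^\star=\mu-\mu'$ is unrestricted. A procedure measures edges one at a time, adaptively and possibly at random. Each measurement of $e$ returns an independent copy of a cost $c_e$ with mean $\mu_e$. An \emph{instance} specifies the laws of these costs.

\begin{assumption}[Noise]\label{ass:noise}
For all $e\in E$ and $t\in\R$, $\E e^{t(c_e-\mu_e)}\le e^{t^2/2}$. That is, the noise is sub-Gaussian with variance proxy $1$.
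\end{assumption}

\noindent
Assumption~\ref{ass:noise} is in force throughout. The following stronger condition is used only where stated.

\begin{assumption}[Bounded discrepancy]\label{ass:bounded}
For all $e\in E$, $|c_e-\mu'_e|\le1$ almost surely.
\end{assumption}

\subsection{Edge Similarity and Trust}
Let $W$ be any symmetric nonnegative matrix indexed by $E$, and let $L$ be its Laplacian, so that $\|b\|_L^2=b^\top Lb=\frac12\sum_{e,f}W_{ef}(b_e-b_f)^2$.

The \emph{trusting complexity} $\Ntr(B,\eps,\delta)$ is the least integer $N$ with the following property. For every $\mu'$ there is a procedure that, on every instance with $\|b^\star\|_L\le B$, returns an $\eps$-optimal path within $N$ measurements with probability at least $1-\delta$. By truncation, we may assume that this procedure never takes more than $N$ measurements.

A procedure is \emph{$(\eps,\delta)$-honest} if, on every instance, the probability that it returns a path that is not $\eps$-optimal is at most $\delta$. The \emph{honest complexity} $\Nho(B,\eps,\delta)$ is defined like $\Ntr$, except that the procedure must also be $(\eps,\delta)$-honest. Under Assumption~\ref{ass:bounded}, all these definitions range over the instances that satisfy it.

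We take $\delta\le1/10$, and $\eta\in(0,1/2]$ denotes a slack parameter. The notation $\tO$ hides powers of the logarithms of $m$, $2+1/\eps$, $1/\eta$ and $\log(1/\delta)$. It hides no dependence on $W$ or $b^\star$.

\subsection{Verification Cost}
A \emph{tolerance} is a positive function $g$ on pairs of distinct paths. For a tolerance $g$ and weights $w\in(0,\infty)^E$, put
\[
\|\theta\|_g=\max_{P\ne Q}\frac{|\theta(P)-\theta(Q)|}{g(P,Q)},\qquad
\|\theta\|_w^2=\sum_ew_e\theta_e^2,\qquad |w|=\sum_ew_e .
\]
The \emph{verification cost} of $g$ is
\begin{equation}\label{eq:V}
\V(g)=\inf\Big\{|w|:\ \sum_{e\in P\triangle Q}\frac1{w_e}\le g(P,Q)^2\ \text{ for all }P\ne Q\Big\}.
\end{equation}
It is nonincreasing in $g$, and $\V(g/t)=t^2\V(g)$. By \emph{weights for $g$} we mean a feasible $w$ with $1\le|w|\le\V(g)+1$. For such weights, Cauchy--Schwarz gives
\begin{equation}\label{eq:cs}
\|\theta\|_g\le\|\theta\|_w\qquad\text{for all }\theta .
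\end{equation}

We use the constant tolerance $\eps$ and the tolerance $g_{\mu,\eps}(P,Q)=\eps+\Delta_P+\Delta_Q$. Uniform weights show that
\begin{equation}\label{eq:Vbound}
\V(g_{\mu,\eps})\le\V(\eps)\le2m\ell/\eps^2 .
\end{equation}
When the shortest path is unique, $\V(g_{\mu,0})$ is the lower-bound quantity of \citet{chen}, written $\rho^*$ by \citet{katz}.

\section{Certifying Smoothness using Laplacian Regularization}\label{sec:audit}

In this section we construct a vector that is close to $b^\star$, is certifiably smooth, and can be measured. Paths play no role here.

\subsection{The Audit}
Fix weights $w\in(0,\infty)^E$ with $T=|w|\ge1$, and let $M=\diag(w)$. For $B>0$ consider the noiseless calibration problem
\[
\Phi_B(b)=\min_{u\in\R^E}\ \|u-b\|_w^2+B^{-2}\|u\|_L^2 .
\]
Its minimizer is $S_Bb$, where $S_B=(M+B^{-2}L)^{-1}M$. Throughout, quantities at $B=0$ are defined as limits when $B\downarrow0$. Thus $S_0$ takes $w$-weighted averages over the components of the similarity graph.

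\begin{lemma}[Random-walk form]\label{lem:walk}
Let $B\ge0$ and $b\in\R^E$. The matrix $S_B$ is stochastic, so $\pi(e,f)=w_eS_B(e,f)/T$ is a probability distribution on pairs of edges, and
\begin{equation}\label{eq:pairs}
\Phi_B(b)=\frac T2\,\E_{(e,f)\sim\pi}(b_e-b_f)^2 .
\end{equation}
Moreover, $\|S_Bb-b\|_w^2\le\Phi_B(b)$ and $\|S_Bb\|_L^2\le B^2\Phi_B(b)$. The value $\Phi_B(b)$ is nonincreasing in $B$, and is at most $1$ if $\|b\|_L\le B$.
\end{lemma}

A bound on the single number $\Phi_B(b^\star)$ therefore certifies both the closeness and the smoothness of $S_Bb^\star$. The average in \eqref{eq:pairs} may come from a few large differences or from many small ones. We measure many pairs coarsely and few pairs precisely.

Let $\gamma=\eta/10$. A \emph{valid pilot} is a vector $\tilde b$ with $\|\tilde b-b^\star\|_\infty\le\gamma$. Under Assumption~\ref{ass:bounded} we use $\tilde b=0$ instead, and also call it valid. Let $a_j=2^{1-j}$, and let $J\ge1$ be the least integer with $Ta_J^2\le\gamma$. Define $\phi_0(t)=(t^2-4)_+$ and, for $1\le j\le J$,
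\[
\phi_j(t)=\min\{t^2,a_{j-1}^2\}-\min\{t^2,a_j^2\},\qquad
r_j=\Big\lceil\frac{15Ta_j^2}{\gamma^2}\Big\rceil,\qquad
k_j=\Big\lceil\frac{4\log(20\sum_ir_i)}{\gamma^2a_j^2}\Big\rceil .
\]

\begin{algorithm}[H]
\caption{Audit of a radius $B$}\label{alg:audit}
\begin{algorithmic}[1]
\State For each $1\le j\le J$ and $1\le i\le r_j$, draw $(e,f)\sim\pi$ independently. Measure each member of the pair $k_j$ times. Let $X_{ji}$ be the sample mean of $c_e-\mu'_e$ minus that of $c_f-\mu'_f$.
\State Set $Z=\frac T2\big[\E_{(e,f)\sim\pi}\,\phi_0(\tilde b_e-\tilde b_f)+\sum_{j=1}^Jr_j^{-1}\sum_{i=1}^{r_j}\phi_j(X_{ji})\big]$.
\State Repeat both steps $O(\log(1/\delta))$ times. Accept if the median of $Z$ is at most $1+8\gamma$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}[Audit]\label{thm:audit}
Given a valid pilot, Algorithm~\ref{alg:audit} takes
\[
O\big(\eta^{-4}\,T\log^2(T/\eta)\log(1/\delta)\big)
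\]
measurements. With probability at least $1-\delta$, it accepts if $\Phi_B(b^\star)\le1$ and rejects if $\Phi_B(b^\star)>(1+\eta)^2$.
\end{theorem}

The cost does not involve $m$, $W$ or $B$. For comparison, taking $w_e$ measurements of each edge $e$ also costs $T$, but leaves sample means whose squared error in $\|\cdot\|_w$ is of order $m$.

We find a radius by binary search. The search is guided by a nondecreasing function $\sN$, which in applications is the budget of a trusting procedure.

\begin{theorem}[Certified smoothing]\label{thm:smooth}
Let $\sN:[0,\infty)\to\{0,\dots,K\}$ be nondecreasing. Use $O(\eta^{-2}m\log(m/\delta))$ pilot measurements and at most $\lceil\log_2(K+1)\rceil$ audits, each at error level $\delta/(2\log_2(2K+2))$. One obtains a radius $\hat B$ and a stochastic matrix $S$ such that, with probability at least $1-\delta$, the vector $u=Sb^\star$ has the following properties.
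\begin{enumerate}
\item[(i)] $\|u-b^\star\|_w\le1+\eta$ and $\|u\|_L\le(1+\eta)^2\hat B$.
\item[(ii)] $\sN(\hat B)\le\sN(B)$ whenever $\Phi_B(b^\star)\le1$, and in particular for $B=\|b^\star\|_L$.
\item[(iii)] For any edge $e$, draw $f\sim S(e,\cdot)$ and measure $f$ once. The \emph{filtered measurement}
\begin{equation}\label{eq:filter}
\mu'_e+(S\tilde b)_e+(c_f-\mu'_f-\tilde b_f)
\end{equation}
has mean $\mu'_e+u_e$ and variance proxy $1+\gamma^2$.
\end{enumerate}
Under Assumption~\ref{ass:bounded}, no pilot measurements are needed, and \eqref{eq:filter} lies within $1$ of $\mu'_e$.
\end{theorem}

Filtered measurements form a genuine instance with a fixed bias $u$ of known roughness. A procedure that runs on them keeps its guarantee, however it adapts or randomizes.

\section{From Certified Smoothness to Shortest Paths}\label{sec:law}

By \eqref{eq:cs}, closeness in $\|\cdot\|_w$ controls all path comparisons at once. This leads to Algorithm~\ref{alg:main}.

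\begin{algorithm}[H]
\caption{Honest shortest path}\label{alg:main}
\begin{algorithmic}[1]
\Require $\cP$, $L$, $\mu'$, accuracy $\eps>0$, error level $\delta$, slack $\eta$.
\State Set $\eps'=(1-\eta)\eps$, $\delta'=(1-\eta)\delta$ and $s=(1+\eta/3)^2$. Take weights $w$ for the tolerance $\eta\eps/3$.
\State Apply Theorem~\ref{thm:smooth} with slack $\eta/3$, error level $\eta\delta$ and $\sN(B)=\Ntr(B,\eps',\delta')$.
\State Take a trusting procedure for the simulator $\mu'/s$ that attains $\Ntr(\hat B,\eps',\delta')$. Answer its queries with filtered measurements divided by $s$, and return its path.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}[Removing the smoothness assumption]\label{thm:main}
For every network, similarity graph, simulator and instance, with probability at least $1-\delta$, Algorithm~\ref{alg:main} returns an $\eps$-optimal path after at most
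\[
\underbrace{\Ntr\big(\|b^\star\|_L,(1-\eta)\eps,(1-\eta)\delta\big)}_{\text{learning with known roughness}}
\;+\;\underbrace{\tO\big(\eta^{-6}(m+\V(\eps))\log(1/\delta)\big)}_{\text{verification}}
\]
measurements. Under Assumption~\ref{ass:bounded}, the term $m+\V(\eps)$ improves to $1+\V(\eps)$.
\end{theorem}

The verification term cannot be avoided, even when the simulator is exact. The next result extends the change-of-measure bound of \citet{chen} to $\eps$-optimal paths.

\begin{theorem}[Verification is necessary]\label{thm:lower}
Suppose that each edge lies on some, but not all, paths in $\cP$. Fix any $\mu'$ and $\mu$, with standard Gaussian noise. Let $\eps>0$, or let $\eps=0$ if the shortest path is unique. If an $(\eps,\delta)$-honest procedure stops within $N$ measurements with probability at least $1-\delta$ on this instance, then
\[
N\ge\max\big\{0.7\,m,\ \tfrac1{33}\V(g_{\mu,\eps})\log(1/\delta)\big\}.
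\]
\end{theorem}

At $\mu=\mu'=0$ we have $b^\star=0$ and $g_{\mu,\eps}=\eps$. Since $\Nho\ge\Ntr$ by definition, the two theorems combine as follows.

\begin{corollary}[Additive law]\label{cor:law}
If each edge lies on some but not all paths, then for every $W$ and every $B\ge0$,
\begin{align*}
\Nho(B,\eps,\delta)&\ge\max\big\{\Ntr(B,\eps,\delta),\ 0.7\,m,\ \tfrac1{33}\V(\eps)\log(1/\delta)\big\},\\
\Nho(B,\eps,\delta)&\le\Ntr\big(B,(1-\eta)\eps,(1-\eta)\delta\big)+\tO\big(\eta^{-6}(m+\V(\eps))\log(1/\delta)\big).
\end{align*}
\end{corollary}

\subsection{Discussion}
\begin{itemize}
\item \textbf{Large or rough bias.} The bias may be large, and the simulator's own route may be poor. The bound depends on the bias only through its roughness. If the similarity graph is useless, the learning term rises to at most the cost of learning without a simulator, and the answer remains valid.
\item \textbf{Scarce data.} Let $\eps=\alpha\ell$, so that $\alpha$ is the allowed error per edge. Under Assumption~\ref{ass:bounded}, for fixed $\eta$ and $\delta$, verification takes $\tO(1+m/(\alpha^2\ell))$ measurements by \eqref{eq:Vbound}. For monotone routes across a square grid this is $\tO(\sqrt m/\alpha^2)$, whatever the similarity graph.
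\item \textbf{Implementation.} The proof applies to any family of trusting procedures with bounded budgets that are nondecreasing in $B$. Each audit requires one matrix inversion. On an acyclic network, weights within a constant factor of \eqref{eq:V} can be found in polynomial time: fix a path $P_0$ and impose $\sum_{e\in P\triangle P_0}1/w_e\le\eps^2/2$ for all $P$. Separation for this convex program is a longest-path computation.
\end{itemize}

\section{Active Shortest Path Learning with an Untrusted Simulator}\label{sec:active}

Corollary~\ref{cor:law} takes the worst case over simulator outputs. We now make both terms depend on the actual gaps, and we replace the abstract trusting procedure by Laplacian-regularized least squares.

\subsection{Setup}
For a design $a\in(0,\infty)^E$, let $\xi_{a,B}$ be a centered Gaussian vector with covariance $(\diag(a)+B^{-2}L)^{-1}$. Define
\[
\Gamma(g,B)=\inf\{|a|:\ \E\|\xi_{a,B}\|_g\le1\}.
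\]
This is nonincreasing in $g$ and nondecreasing in $B$, since enlarging a Gaussian covariance cannot decrease an expected seminorm. Rescaling gives $\Gamma(g/t,B)=t^2\Gamma(g,tB)$.

Let $R(e,f)=\sup\{(v_e-v_f)^2:\|v\|_L\le1\}$ be the effective resistance in the similarity graph.

\begin{lemma}[Size of the learning term]\label{lem:gamma}
We always have $\Gamma(g,B)\le m\V(g)$. Let $\tau=\min_{P\ne Q}g(P,Q)/|P\triangle Q|$. Suppose there are $d$ edges, called centers, such that every edge $e$ has a center $f$ in its component with $B^2R(e,f)\le\tau^2/(4\log2m)$. Then
\[
\Gamma(g,B)\le4d\,\tau^{-2}\log(2m)\le4d\,\V(g)\log(2m).
\]
\end{lemma}

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{Honest active shortest path}\label{alg:active}
\begin{algorithmic}[1]
\Require $\cP$, $L$, $\mu'$, accuracy $\eps\ge0$, error level $\delta$.
\State Let $\hat\mu_0$ be the sample means of $\lceil2\log(4m/\delta)\rceil$ measurements per edge.
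\For{$k=0,1,\dots$}
\State Set $\eps_k=8\ell\,2^{-k}$ and $\delta_k=\delta/(8(k+1)^2)$.
\State Let $\hat P$ be a shortest path and $\hat\Delta_P$ the gaps under $\hat\mu_k$. Set $\hat g=g_{\hat\mu_k,\eps_k}$.
\State If $\eps_k\le\eps$, or if $\hat\Delta_P>\eps_k/4$ for all $P\ne\hat P$, then \textbf{return} $\hat P$.
\State Apply Theorem~\ref{thm:smooth} with weights for $\hat g/36$, slack $1/2$, error level $\delta_k$ and $\sN(B)=\lceil\Gamma(\hat g,108B)\rceil$.
\State From filtered measurements, compute the regularized estimate $\hat u$ of Lemma~\ref{lem:calib} with parameters $(\hat g,\hat B,\delta_k)$. Set $\hat\mu_{k+1}=\mu'+\hat u$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees and Sample Complexity}

\begin{theorem}[Instance-dependent sample complexity]\label{thm:active}
Let $\Delta\ge0$ be the cost difference between the two best paths. Suppose $\bar\eps=\max\{\eps,\Delta\}>0$, and put $g=g_{\mu,\bar\eps}$. With probability at least $1-\delta$, Algorithm~\ref{alg:active} returns an $\eps$-optimal path after
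\[
\tO\Big((m+\V(g))\log(1/\delta)+\Gamma\big(g,216\|b^\star\|_L\big)\Big)
\]
measurements, where $\bar\eps$ replaces $\eps$ in the hidden logarithms.
\end{theorem}

\begin{itemize}
\item \textbf{Instance optimality.} The first term matches Theorem~\ref{thm:lower} up to logarithms. The algorithm is therefore nearly optimal among all honest procedures on each Gaussian instance where the second term is no larger. By Lemma~\ref{lem:gamma}, it suffices that $d\le\tau^2(m+\V(g))$. This always holds when one center suffices.
\item \textbf{Comparison with real data alone.} The value $\Gamma(g,\infty)$ is the squared Gaussian width that governs the bound of \citet{katz}. Theorem~\ref{thm:active} matches that bound up to logarithms for every bias, with the same unconditional correctness.
\item \textbf{Comparison with \textsc{A-ESP}.} With unit variances, \citet[Theorem~4]{mpw} give a bound of order $m^2\ell(\lambda B^2+\log(m/\delta))/\Delta^2$, where $\lambda$ is their regularization parameter and $B$ must be valid. At fixed $\delta$, ours is $\tO(m+(m\ell+d\ell^2)/\Delta^2)$ with $d\le m$, and it needs no $B$.
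\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{A Corridor with Parallel Lanes}
Consider $\ell$ consecutive stages, each with $k\ge2$ parallel edges, one per lane. A path picks one edge in each stage, and $m=k\ell$. Let $W_{ef}=1$ for consecutive edges in the same lane, and $W_{ef}=0$ otherwise.

\begin{theorem}[Rate for a corridor]\label{thm:lanes}
Under Assumption~\ref{ass:bounded}, for $0<\alpha\le1/128$ and $B\ge0$,
\[
\Nho(B,\alpha\ell,1/20)=\widetilde\Theta\Big(\frac k{\alpha^2}\min\Big\{\ell,\ 1+\frac{B\sqrt\ell}\alpha\Big\}\Big).
\]
The same holds for $\Ntr$, and Algorithm~\ref{alg:main} attains this rate for all $B$ simultaneously.
\end{theorem}

Here distrust costs only logarithmic factors. For fixed $\alpha$, a planner without a useful simulator needs order $k\ell=m$ measurements. An honest planner needs about $k\sqrt\ell$ if the roughness turns out to be of order one, and about $k$ if it is of order $\ell^{-1/2}$.

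\subsection{General Quadratic Smoothness}
One might expect the additive law to hold for any linear or kernel model of the bias. It does not.

\begin{theorem}[Failure beyond Laplacians]\label{thm:counter}
For infinitely many $m$ there are a family $\cP$ of subsets of an $m$-element set and an orthogonal projection matrix such that, with this matrix in place of $L$,
\[
\Ntr(0,\tfrac12,\tfrac1{20})+m+\V(1)=O(m^2\log m),\qquad
\Nho(0,1,\tfrac1{10})=\Omega(m^{7/3}/\log m).
\]
\end{theorem}

\begin{remark}
The family in Theorem~\ref{thm:counter} is a general set system, and we do not realize it as the paths of a graph. Theorem~\ref{thm:main} holds for all set systems, so the only hypothesis that fails is that $L$ is a Laplacian.
\end{remark}

\section{Conclusion}

Laplacian smoothness of the simulator bias can be exploited without being assumed. On every network, the price is an additive verification cost that any honest procedure must pay. Several questions remain open. We do not know which logarithmic factors are necessary, or whether the additive law holds for each simulator output separately. We have not shown that the term $\Gamma$ in Theorem~\ref{thm:active} is necessary on every instance, and we make no running-time claim for Algorithm~\ref{alg:active}. Finally, we use a common noise bound for all edges. Sharp results for unequal noise levels would need a filter that avoids redirecting queries to noisier edges.

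\appendix
\section{Proofs}\label{app}

The lower bounds use two standard facts \citep[see][Lemma~1]{kaufmann}. First, consider a procedure with a bounded number of measurements. The divergence between its transcript laws under instances $\nu$ and $\nu'$ is $\sum_e\E_\nu[n_e]\,\mathrm{KL}(\nu_e\|\nu'_e)$, where $n_e$ counts measurements of $e$. Second, for any laws $\mathbb P,\mathbb Q$ and any event $A$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(A)\log\frac1{\mathbb Q(A)}-\log2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:walk}}
\begin{proof}
Let $B>0$. The matrix $M+B^{-2}L$ has a positive diagonal and nonpositive off-diagonal entries, and is strictly diagonally dominant. Its inverse is therefore entrywise nonnegative. Since $L\mathbf1=0$, we have $S_B\mathbf1=\mathbf1$, so $S_B$ is stochastic.

The matrix $MS_B=M(M+B^{-2}L)^{-1}M$ is symmetric with row sums $w_e$. Substituting the minimizer into the objective gives
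\[
\Phi_B(b)=b^\top Mb-b^\top MS_Bb=\tfrac12\sum_{e,f}w_eS_B(e,f)(b_e-b_f)^2,
\]
which is \eqref{eq:pairs}. The two norm bounds hold because both terms of the objective are nonnegative. The objective is nonincreasing in $B$, and the choice $u=b$ gives $\Phi_B(b)\le\|b\|_L^2/B^2$. The case $B=0$ follows by taking limits.
\end{proof}

\subsection{Proof of Theorem \ref{thm:audit}}
\begin{proof}
Write $\Phi=\Phi_B(b^\star)$, and let $D=b^\star_e-b^\star_f$ denote the true difference of a pair. Note that $\gamma\le1/20$.

\medskip\noindent\textbf{Step 1: Each scale needs only proportional accuracy.}
Each $\phi_j$ is even, nondecreasing in $|t|$, and zero on $[-a_j,a_j]$. Also $\phi_j\le3a_j^2$ for $j\ge1$, and $\sum_{j=0}^J\phi_j(t)=(t^2-a_J^2)_+$. We claim that $|x-D|\le\gamma a_j$ implies
\begin{equation}\label{eq:sandwich}
\phi_j\big((1-\gamma)D\big)\le\phi_j(x)\le\phi_j\big(D/(1-\gamma)\big).
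\end{equation}
The first inequality is trivial unless $|D|>a_j$, and then $|x|\ge(1-\gamma)|D|$. The second is trivial unless $|x|>a_j$, and then $|D|\ge(1-\gamma)|x|$.

A valid pilot satisfies \eqref{eq:sandwich} with $j=0$ and $x=\tilde b_e-\tilde b_f$, because $2\gamma=\gamma a_0$. Under Assumption~\ref{ass:bounded} the same is true with $x=0$, because $|D|\le2$.

\medskip\noindent\textbf{Step 2: Concentration.}
Given its pair, $X_{ji}-D$ is sub-Gaussian with proxy $2/k_j$. So $|X_{ji}-D|>\gamma a_j$ has probability at most $2\exp(-k_j\gamma^2a_j^2/4)$. By the choice of $k_j$, the union of these events has probability at most $1/10$.

Define $Z^\circ$ like $Z$, with each $X_{ji}$ clipped to the interval $[D-\gamma a_j,D+\gamma a_j]$ of its pair. Then $Z=Z^\circ$ with probability at least $9/10$. By \eqref{eq:pairs}, \eqref{eq:sandwich} and $Ta_J^2\le\gamma$,
\[
(1-\gamma)^2\Phi-\gamma/2\le\E Z^\circ\le(1-\gamma)^{-2}\Phi\le(1+2.5\gamma)\Phi .
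\]
The variable $Z^\circ$ is a nonnegative constant plus independent terms. A term at scale $j$ lies between $0$ and $3Ta_j^2/(2r_j)\le\gamma^2/10$. Hence $\operatorname{Var}Z^\circ\le\gamma^2\E Z^\circ/10$. By Chebyshev's inequality, with probability at least $9/10$,
\[
|Z^\circ-\E Z^\circ|\le\gamma\sqrt{\E Z^\circ}\le\gamma(1+\E Z^\circ)/2 .
\]
Thus $|Z-\Phi|\le4\gamma(1+\Phi)$ with probability at least $4/5$. The median of $O(\log(1/\delta))$ copies obeys the same bound with probability at least $1-\delta$.

On that event, $\Phi\le1$ forces acceptance, and acceptance forces
\[
\Phi\le\frac{1+12\gamma}{1-4\gamma}\le1+20\gamma\le(1+\eta)^2 .
\]

\medskip\noindent\textbf{Step 3: Cost.}
By minimality of $J$, we have $Ta_j^2>\gamma/4$ for all $j\le J$. So rounding changes $r_j$ and $k_j$ by constant factors only. We have $J=O(\log(T/\gamma))$, $\sum_jr_j=O(T/\gamma^2)$ and $r_jk_j=O(\gamma^{-4}T\log(T/\gamma))$. Summing over scales and repetitions gives the bound.
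\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}
\begin{proof}
Taking $\lceil2\gamma^{-2}\log(4m/\delta)\rceil$ measurements per edge gives a valid pilot with probability at least $1-\delta/2$. Condition on a valid pilot. In both models $\|\tilde b-b^\star\|_\infty\le1$, so
\[
\|b^\star\|_L\le\bar B:=\Big\lceil\|\tilde b\|_L+\Big(2\sum_{e,f}W_{ef}\Big)^{1/2}\Big\rceil .
\]
For $\sN(0)\le j\le K$, let $B_j=\sup\{B\in[0,\bar B]:\sN(B)\le j\}$. Then $B_K=\bar B$, so $\Phi_{B_K}(b^\star)\le1$.

Start with $i=\sN(0)-1$ and $j=K$. While $j-i>1$, audit the radius whose index is $\lfloor(i+j)/2\rfloor$. Move $j$ to that index on acceptance, and move $i$ to it on rejection. This takes at most $\lceil\log_2(K+1)\rceil$ audits. With probability at least $1-\delta/2$, all of them behave as in Theorem~\ref{thm:audit}. Return $S=S_{B_j}$ and $\hat B=B_j/(1+\eta)$.

\emph{Property (i).} At the end, $\Phi_{B_j}(b^\star)\le(1+\eta)^2$. Now apply Lemma~\ref{lem:walk}.

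\emph{Property (ii).} Either $\hat B<B_j$ or $\hat B=0$, and in both cases $\sN(\hat B)\le j$. Suppose $\Phi_B(b^\star)\le1$. If $j=\sN(0)$, then $j\le\sN(B)$. Otherwise $B_{j-1}$ was rejected, so $\Phi_{B_{j-1}}(b^\star)>1$. Monotonicity of $\Phi$ gives $\min\{B,\bar B\}>B_{j-1}$. By the definition of $B_{j-1}$, we get $\sN(B)\ge j$.

\emph{Property (iii).} Put $v=b^\star-\tilde b$. The filtered measurement equals
\[
\mu'_e+u_e+(c_f-\mu_f)+\big(v_f-(Sv)_e\big).
\]
Given $f$, the term $c_f-\mu_f$ is centered with proxy $1$. The last term is centered and ranges over an interval of length $2\gamma$, so it has proxy $\gamma^2$ by Hoeffding's lemma. Their sum has proxy $1+\gamma^2$. Under Assumption~\ref{ass:bounded}, the filtered measurement is $\mu'_e+(c_f-\mu'_f)$. It lies within $1$ of $\mu'_e$ and so has proxy $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
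The function $\sN$ is nondecreasing. Estimating every edge within $\eps'/(2\ell)$ shows that it is bounded by $K=m\lceil8\ell^2\log(2m/\delta')/\eps'^2\rceil$. Also $|w|\le9\V(\eps)/\eta^2+1$. By Theorems~\ref{thm:audit} and~\ref{thm:smooth}, the pilot and the audits cost at most the stated verification term.

Condition on an outcome of the pilot and audits for which the conclusions of Theorem~\ref{thm:smooth} hold. Such outcomes have total probability at least $1-\eta\delta$. The trusting procedure then faces an instance with simulator $\mu'/s$, bias $u/s$ and independent measurements. We have $\|u/s\|_L\le\hat B$, and the variance proxy is at most $(1+(\eta/30)^2)/s^2\le1$. If Assumption~\ref{ass:bounded} holds for the real instance, it holds for this one.

The trusting procedure takes at most $\sN(\hat B)\le\sN(\|b^\star\|_L)$ measurements. With probability at least $1-\delta'$, its path $\hat P$ is $s\eps'$-optimal for the costs $\mu'+u$. Write $t=\eta/3$. By \eqref{eq:cs} and property (i), replacing $u$ by $b^\star$ changes the cost difference of any two paths by at most $t(1+t)\eps$. Therefore
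\[
\Delta_{\hat P}\le\big[(1+t)^2(1-3t)+t(1+t)\big]\eps=(1-4t^2-3t^3)\eps\le\eps .
\]
The total failure probability is at most $\eta\delta+\delta'=\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Make the procedure abstain if it has not stopped within $N$ measurements. It remains honest. Let $\bar n_e$ be its expected number of measurements of $e$ under $\mu$, so that $\sum_e\bar n_e\le N$.

Fix $e$. Raising $\mu_e$ enough makes every path through $e$ a wrong answer. Lowering it enough makes every path avoiding $e$ a wrong answer. Neither change affects the probability of an event on which $e$ is never measured. So the procedure answers without measuring $e$ with probability at most $2\delta$. Hence $\bar n_e\ge1-3\delta\ge0.7$, which gives the first bound.

Now fix $P\ne Q$, and put $h=g_{\mu,\eps}(P,Q)$ and $r=\sum_{e\in P\triangle Q}1/\bar n_e$. Let $\theta_e$ equal $3h/(r\bar n_e)$ on $P\setminus Q$, equal $-3h/(r\bar n_e)$ on $Q\setminus P$, and vanish elsewhere. Then $\theta(P)-\theta(Q)=3h$. If a path $P'$ were $\eps$-optimal for both $\mu+\theta$ and $\mu-\theta$, we would have
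\[
(\mu+\theta)(P')\le(\mu+\theta)(Q)+\eps,\qquad(\mu-\theta)(P')\le(\mu-\theta)(P)+\eps .
\]
Adding gives $3h\le2\eps+\Delta_P+\Delta_Q\le2h$, which is impossible.

So for one of these two alternatives, the event of returning a path that is wrong for it has probability at least $0.45$ under $\mu$. Under that alternative, it has probability at most $\delta$. By \eqref{eq:kl} and $\delta\le1/10$,
\[
\frac{9h^2}{2r}=\frac12\sum_e\bar n_e\theta_e^2\ge0.45\log(1/\delta)-\log2\ge0.14\log(1/\delta).
\]
Thus $r\le33h^2/\log(1/\delta)$ for every pair. The weights $33\bar n/\log(1/\delta)$ are therefore feasible in \eqref{eq:V} for $g_{\mu,\eps}$, which gives the second bound.
\end{proof}

\subsection{Proof of Lemma \ref{lem:gamma}}
\begin{proof}
Let $w$ be feasible for $g$ and take $a=mw$. By \eqref{eq:cs}, $\E\|\xi_{a,B}\|_g^2\le\sum_ew_e/a_e=1$. This proves the first claim.

For the second, put $a_f=4\tau^{-2}\log(2m)$ on the centers, and arbitrarily small weights elsewhere. Let $f$ be the center of $e$. For $B>0$ and any $v$,
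\[
|v_e|\le|v_f|+\sqrt{R(e,f)}\,\|v\|_L\le\big(a_f^{-1}+B^2R(e,f)\big)^{1/2}\big(\|v\|_a^2+B^{-2}\|v\|_L^2\big)^{1/2}.
\]
So the coordinate $e$ of $\xi_{a,B}$ has variance at most $a_f^{-1}+B^2R(e,f)\le\tau^2/(2\log2m)$. This also holds in the limit $B=0$. The Gaussian maximal inequality gives $\E\|\xi_{a,B}\|_g\le\E\|\xi_{a,B}\|_\infty/\tau\le1$.

Finally, Cauchy--Schwarz shows that every feasible $w$ satisfies $|w|\ge|P\triangle Q|^2/g(P,Q)^2$ for all $P\ne Q$. Hence $\V(g)\ge\tau^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:active}}
\begin{proof}
We use Lemmas~\ref{lem:gaps} and~\ref{lem:calib} below. Write $g_k=g_{\mu,\eps_k}$. Work on the event that $\|\hat\mu_0-\mu\|_\infty\le1$ and that every call to Theorem~\ref{thm:smooth} and Lemma~\ref{lem:calib} succeeds. Its probability is at least $1-\delta/2-2\sum_k\delta_k\ge1-\delta$.

\medskip\noindent\textbf{Step 1: Invariant.}
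We show that $\|\hat\mu_k-\mu\|_{g_k}\le1/4$ for every $k$ reached. For $k=0$ this follows from $|P\triangle Q|\le2\ell=\eps_0/4$. Suppose it holds for $k$. Lemma~\ref{lem:gaps} gives $g_k/2\le\hat g\le3g_k/2$, so $g_{k+1}\ge g_k/2\ge\hat g/3$.

Theorem~\ref{thm:smooth} and \eqref{eq:cs} give $\|u-b^\star\|_{\hat g}\le\frac32\cdot\frac1{36}=\frac1{24}$ and $\|u\|_L\le\frac94\hat B$. Lemma~\ref{lem:calib} then gives $\|\hat u-u\|_{\hat g}\le\frac1{24}$. Hence $\|\hat\mu_{k+1}-\mu\|_{g_{k+1}}\le3\cdot\frac1{12}=\frac14$.

\medskip\noindent\textbf{Step 2: Stopping.}
By Lemma~\ref{lem:gaps}, $\Delta_{\hat P}\le\eps_k/3$, and every shortest path has estimated gap at most $\eps_k/4$. Both stopping conditions therefore give an $\eps$-optimal path. If $\eps_k\le\Delta$, then $\hat P$ is the unique shortest path, and every other path has $\hat\Delta_P\ge\frac34\Delta-\frac14\eps_k>\frac14\eps_k$. So the algorithm continues only while $\eps_k>\bar\eps$.

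\medskip\noindent\textbf{Step 3: Cost.}
There are $O(\log(2+\ell/\bar\eps))$ phases that take measurements, and $\hat g\ge g/2$ in each of them. Hence $\V(\hat g)\le4\V(g)$. Lemma~\ref{lem:gamma} bounds $\sN$ by $\lceil4m\V(g)\rceil$. So smoothing costs $\tO((m+\V(g))\log(1/\delta))$ per phase. By property (ii),
\[
\Gamma(\hat g,108\hat B)\le\Gamma(g/2,108\|b^\star\|_L)+1=4\Gamma(g,216\|b^\star\|_L)+1 .
\]
Inserting this into Lemma~\ref{lem:calib} and summing over phases completes the proof.
\end{proof}

\subsubsection{Lemma \ref{lem:gaps} with Proof}
\begin{lemma}[Stability of gaps]\label{lem:gaps}
Let $\eps>0$ and $g=g_{\mu,\eps}$, and suppose $\|\hat\mu-\mu\|_g\le1/4$. Let $\hat P$ be a shortest path and $\hat\Delta_P$ the gaps under $\hat\mu$. Then $\Delta_{\hat P}\le\eps/3$, $|\hat\Delta_P-\Delta_P|\le(\eps+\Delta_P)/4$ for all $P$, and $g/2\le g_{\hat\mu,\eps}\le3g/2$.
\end{lemma}
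\begin{proof}
Let $P^\star$ be a shortest path under $\mu$. The pair $(\hat P,P^\star)$ gives $\Delta_{\hat P}\le(\eps+\Delta_{\hat P})/4$. The pairs $(P,P^\star)$ and $(P,\hat P)$ give
\[
\Delta_P-\tfrac14(\eps+\Delta_P)\le\hat\Delta_P\le\Delta_P-\Delta_{\hat P}+\tfrac14(\eps+\Delta_P+\Delta_{\hat P}).
\]
These imply the first two claims. Adding the second claim for two paths gives $|g_{\hat\mu,\eps}-g|\le g/2$.
\end{proof}

\subsubsection{Lemma \ref{lem:calib} with Proof}
\begin{lemma}[Calibration at a known radius]\label{lem:calib}
Suppose $\|u\|_L\le\frac94B$, and that the coordinates of $u$ can be measured with variance proxy $2$. Using $O(m+\Gamma(g,108B)+(1+\V(g))\log(1/\delta))$ measurements, a Laplacian-regularized estimate $\hat u$ satisfies $\|\hat u-u\|_g\le1/24$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Take a design $a^0$ that is feasible for $\Gamma(g,108B)$ and has total mass at most $\Gamma(g,108B)+1$. Take weights $w$ for $g$. Put
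\[
a=a^0+w\log(2/\delta),\quad A=\diag(a),\quad\Lambda=(108B)^{-2}L,\quad\Sigma=(A+\Lambda)^{-1}.
\]
Let $\mathcal X=\{(\mathbf1_P-\mathbf1_Q)/g(P,Q):P\ne Q\}$ and $\xi\sim\mathcal N(0,\Sigma)$. The two parts of $a$ ensure that
\[
\E\max_{x\in\mathcal X}|x^\top\xi|\le1,\qquad\max_{x\in\mathcal X}x^\top\Sigma x\le1/\log(2/\delta)\le1 .
\]
Let $y_e$ be the mean of $\lceil ta_e\rceil$ measurements of $u_e$, and set $\hat u=\Sigma Ay$. Then $\hat u-u=-\Sigma\Lambda u+\Sigma A(y-u)$, where the first term is absent if $B=0$. Since $\Sigma\Lambda\Sigma\preceq\Sigma$, each $x\in\mathcal X$ satisfies
\[
|x^\top\Sigma\Lambda u|\le(x^\top\Sigma x)^{1/2}(u^\top\Lambda u)^{1/2}\le\tfrac94\cdot\tfrac1{108}=\tfrac1{48}.
\]

The process $Z_x=x^\top\Sigma A(y-u)$ is linear in $x\in\R^E$. Since $\Sigma A\Sigma\preceq\Sigma$, each $Z_x$ is sub-Gaussian with proxy $\kappa^2x^\top\Sigma x$, where $\kappa^2=2/t$. For any such process, Talagrand's comparison theorem \citep[Theorems 8.5.5 and 8.6.1]{vershynin} gives, with probability at least $1-\delta$,
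\[
\max_{x\in\mathcal X}|Z_x|\le C\kappa\Big(\E\max_{x\in\mathcal X}|x^\top\xi|+\max_{x\in\mathcal X}\sqrt{x^\top\Sigma x\,\log(2/\delta)}\Big),
\]
where $C$ is universal. The right-hand side is at most $2C\kappa$, which is at most $1/48$ for a large universal constant $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lanes}}
\begin{proof}
By \eqref{eq:Vbound}, $\V(\alpha\ell)\le2k/\alpha^2$. In view of Theorem~\ref{thm:main} with $\eta=1/2$, it suffices to bound $\Ntr$ from both sides.

\medskip\noindent\textbf{Upper bound.}
Let $h=\max\{1,\min\{\ell,\lfloor\alpha\sqrt\ell/(6B)\rfloor\}\}$, with $h=\ell$ if $B=0$. Split the stages into $p=\lceil\ell/h\rceil\le2\ell/h$ windows of length at most $h$. In each window and lane, estimate the bias of the first edge within $\alpha/4$, and use this value for that lane throughout the window. This takes $O(kp\,\alpha^{-2}\log(m/\delta))$ measurements, and $p=O(\min\{\ell,1+B\sqrt\ell/\alpha\})$.

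Let $\mathcal E_i$ be the part of $\|b^\star\|_L^2$ inside window $i$. If $h>1$, the total interpolation error along any path is at most
\[
\sum_ih\sqrt{h\mathcal E_i}\le h\sqrt{hp}\,B\le h\sqrt{2\ell}\,B\le\alpha\ell/4 .
\]
If $h=1$, it is zero. All path costs are thus estimated within $\alpha\ell/2$, and the estimated shortest path is $\alpha\ell$-optimal.

\medskip\noindent\textbf{Lower bound.}
Put $\vartheta=64\alpha\le1/2$ and $p=\max\{1,\min\{\ell,\lfloor B\sqrt\ell/(3\vartheta)\rfloor\}\}$. Take $p$ disjoint windows of length $h=\lfloor\ell/p\rfloor\ge\ell/(2p)$. For $1\le t\le h$, let $\psi(t)=1$ if $p=1$, and $\psi(t)=\min\{t,h+1-t\}/\lceil h/2\rceil$ otherwise. Then $\Psi=\sum_t\psi(t)\ge h/2$.

Independently for each window $i$, let $Z_i=0$ with probability $1/2$, and otherwise let $Z_i$ be a uniform lane. Give lane $Z_i$ the bias $-\vartheta\psi$ in window $i$. All other biases are zero. Take $\mu'$ constant and $c_e-\mu'_e\in\{-1,1\}$. If $p=1$, then $\|b^\star\|_L=0$. Otherwise $\|b^\star\|_L^2\le4p\vartheta^2/h\le8p^2\vartheta^2/\ell\le B^2$.

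Consider a procedure that takes at most $N\le pk/(16\vartheta^2)$ measurements. Let $F_{ij}$ be the $\psi$-weighted fraction of window $i$ that its path spends in lane $j$. Let $\bar n_{ij}$ be the expected number of measurements in that window and lane, given $Z_i=0$. Then $\sum_{i,j}\bar n_{ij}\le2N$.

The divergence from a fair sign to a sign with mean of size at most $\vartheta$ is at most $\vartheta^2$. By convexity of the divergence over the other windows and Pinsker's inequality,
\[
\E[F_{ij}\mid Z_i=j]\le\E[F_{ij}\mid Z_i=0]+\sqrt{\vartheta^2\bar n_{ij}/2}.
\]
The average of the right-hand side over $i$ and $j$ is at most $1/k+\sqrt{\vartheta^2N/(pk)}\le3/4$.

The gap of the returned path is $\vartheta\Psi\sum_{i:Z_i\ne0}(1-F_{iZ_i})$. Divided by $\vartheta\Psi p$, it lies in $[0,1]$ and has mean at least $1/8$. So, with probability at least $1/15$, the gap exceeds $\vartheta\Psi p/16\ge\alpha\ell$. Hence $\Ntr(B,\alpha\ell,1/20)>pk/(16\vartheta^2)$, which has the claimed order.
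\end{proof}

\subsection{Proof of Theorem \ref{thm:counter}}
\begin{proof}
Let $q$ be a large even integer and $d=q^2$.

\medskip\noindent\textbf{Step 1: Construction.}
There is a universal $c_0>0$ with the following property. With probability tending to one, a $(d/2)\times d$ matrix $A$ with independent $\mathcal N(0,2/d)$ entries has norm at most $3$, and every submatrix $A_I$ of at most $c_0d$ columns has least singular value at least $1/2$ \citep{baraniuk,vershynin}. Fix such an $A$ of full rank, and let $U\subset\R^d$ be its row space. For $|I|\le c_0d$ and $\theta\in\R^d$, the vector $u=A^\top A_I(A_I^\top A_I)^{-1}\theta_I$ satisfies
\begin{equation}\label{eq:ext}
u\in U,\qquad u_I=\theta_I,\qquad\|u\|_2\le6\|\theta\|_2 .
\end{equation}

Let $E$ consist of $d$ ordered groups of $2q$ elements, so $m=2d^{3/2}$. For $v\in U^\perp$ with $\|v\|_\infty\le q$, let $P_v$ contain the first $q+\lfloor v_i\rfloor$ elements of group $i$. These sets form $\cP$, and we fix one label $v$ for each. The matrix replacing $L$ is the orthogonal projection whose kernel consists of the biases that are constant on groups, with group values $\beta\in U$.

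Write $r(v)=\lfloor v\rfloor-v\in(-1,0]^d$. If the group values are $\beta+\theta$, with $\beta\in U$ and $\theta\in U^\perp$, then
\begin{equation}\label{eq:cost}
b^\star(P_v)=\langle v,\theta\rangle+\langle r(v),\beta+\theta\rangle+\text{a term independent of }v .
\end{equation}
A trusting procedure knows that $\theta=0$. It estimates each $\beta_i$ within $1/(2d)$ and minimizes $\mu'(P_v)+\langle r(v),\hat\beta\rangle$. This gives a $\frac12$-optimal set with $O(d^3\log d)=O(m^2\log m)$ measurements. Also $\V(1)\le m^2$.

\medskip\noindent\textbf{Step 2: An honest procedure yields a test.}
Take $\mu'=0$ and standard Gaussian noise. Consider a procedure attaining $N=\Nho(0,1,1/10)$, and make it abstain if it has not stopped within $N$ measurements. We may assume $N\le d^{7/2}$.

Let $\beta$ be an isotropic Gaussian on $U$ with variance $d^{-2}$ in each direction. Independently, let $\theta$ be an isotropic Gaussian on $U^\perp$ with variance $s^2$, where $s=24\sqrt{\log d}/(qd)$. Under $\mathbb P_0$ the group values are $\beta$, and under $\mathbb P_1$ they are $\beta+\theta$. Under $\mathbb P_0$ the procedure answers with probability at least $0.9$.

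With probability $1-o(1)$,
\[
\|\theta\|_2^2\ge s^2d/4,\qquad\|\theta\|_\infty\le2s\sqrt{\log d},\qquad\|\beta+\theta\|_1\le1 .
\]
Then $v=-q\theta/\|\theta\|_\infty$ has $\langle v,\theta\rangle\le-3$. By \eqref{eq:cost}, an answer $\hat v$ that is $1$-optimal under $\mathbb P_1$ must have $\langle\hat v,\theta\rangle\le-1$.

Under $\mathbb P_0$, the answer is independent of $\theta$ and $\|\hat v\|_2\le d$. So this event has $\mathbb P_0$-probability at most $\exp(-d/(1152\log d))$. For the joint laws of $\beta$, $\theta$ and the transcript,
\[
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac N2\,\E\|\theta\|_\infty^2=O(\sqrt d\log^2d).
\]
By \eqref{eq:kl}, the event has $\mathbb P_1$-probability $o(1)$. Honesty now implies that the procedure answers with probability at most $0.1+o(1)$ under $\mathbb P_1$. The two transcript laws are therefore at total variation distance at least $0.8-o(1)$.

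\medskip\noindent\textbf{Step 3: The test is expensive.}
Let $n_i$ count the measurements in group $i$. For fixed $\theta\in U^\perp$, integrate the Gaussian likelihood of the transcript over $\beta$. Its ratio to the value at $\theta=0$ is
\[
\Lambda_\theta=\exp\big(\langle z,\theta\rangle-\tfrac12\theta^\top H\theta\big),\qquad
\theta^\top H\theta=\min_{u\in U}\Big\{\sum_in_i(\theta_i-u_i)^2+d^2\|u\|_2^2\Big\},
\]
where $z\in U^\perp$ and the form $H$ on $U^\perp$ depend only on the transcript. At most $c_0d$ groups have $n_i>N/(c_0d)$. Applying \eqref{eq:ext} to these groups gives, for every transcript,
\[
H\preceq\rho I,\qquad\rho=49N/(c_0d)+36d^2 .
\]

Given the transcript, draw $z'\sim\mathcal N(0,\rho I-H)$ on $U^\perp$, and set
\[
\Lambda'_\theta=\exp\big(\langle z+z',\theta\rangle-\rho\|\theta\|_2^2/2\big).
\]
The conditional expectation of $\Lambda'_\theta$ given the transcript is $\Lambda_\theta$. Hence $\E_0\Lambda'_\theta=1$ for every fixed $\theta\in U^\perp$, and so
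\[
\E_0[\Lambda'_\theta\Lambda'_{\theta'}]=e^{\rho\langle\theta,\theta'\rangle}\,\E_0\Lambda'_{\theta+\theta'}=e^{\rho\langle\theta,\theta'\rangle}.
\]
Suppose $\rho s^2\le d^{-1/2}$. Average over independent draws $\theta,\theta'$ from the prior. By conditional Jensen, the $\chi^2$ divergence between the transcript laws satisfies
\[
1+\chi^2\le\E e^{\rho\langle\theta,\theta'\rangle}=(1-\rho^2s^4)^{-d/4}\le e^{1/2}.
\]
The total variation distance is then at most $\frac12\sqrt{\chi^2}<0.41$, contradicting Step 2.

Therefore $\rho>s^{-2}d^{-1/2}=d^{5/2}/(576\log d)$. For large $d$ this forces $N=\Omega(d^{7/2}/\log d)=\Omega(m^{7/3}/\log m)$.
\end{proof}

\end{document}
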